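# The split equality problem for multi-valued mappings with an approximate endpoint: accuracy threshold and optimal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split equality problem (SEP) for quasi-nonexpansive multi-valued mappings asks for $x\in R_1x$ and $y\in R_2y$ with $Ax=By$. The convergence proof of Wu, Chen and Shi needs the value of $R_1\times R_2$ at a solution to be a single point. We assume only that this value lies within $\delta$ of the solution, and that the solution lies within $D$ of the starting point. We count the evaluations of the mappings needed to find a pair with $Ax=By$ and fixed point residual at most $\varepsilon$.

For convex values we find the exact accuracy threshold, which is asymptotic to $\sqrt{2\delta D}$ as $\delta/D\to0$. Above it, the cost is bounded independently of the dimension. Below it, every randomized method needs exponentially many evaluations in the dimension, even for contractions and one linear equation.

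As $\varepsilon/D\to0$ with $\theta=2\delta D/\varepsilon^2<1$ fixed, we determine the optimal dimension-free cost up to an additive constant. It is attained by the Wu–Chen–Shi iteration with explicit parameters and with the projection onto $\{Ax=By\}$ as its linear step. In the same regime we find the leading constant for nonexpansive mappings and, when $\theta>0$, for the quasi-nonexpansive multiple-sets problem.

**Keywords:** split equality problem; multi-valued mapping; endpoint condition; oracle complexity; lower bound

## 1 Introduction and preliminaries

All spaces below are real Hilbert spaces. We write $CB(H)$ for the family of nonempty closed bounded subsets of $H$, $\tilde H$ for the Hausdorff metric on it, and $\mathbb B(p,r)$ for a closed ball.

**Definition 1.1** A point $p$ is a *fixed point* of $R:H\to CB(H)$ if $p\in Rp$, and an *endpoint* if $Rp=\{p\}$. The mapping is *nonexpansive* if $\tilde H(Rx,Ry)\le\|x-y\|$ for all $x,y$. It is *quasi-nonexpansive* if it has a fixed point and this inequality holds whenever $y$ is one.

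The split feasibility problem of Censor and Elfving [1] was extended by Moudafi [2] to the split equality problem. Wu, Chen and Shi [3] considered the following version. Given bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$ and quasi-nonexpansive mappings $R_i:H_i\to CB(H_i)$, put $G=[A,-B]$ and $R(x,y)=R_1x\times R_2y$. The SEP is to find $w\in H=H_1\times H_2$ with
$$w\in Rw,\qquad Gw=0. \tag{1.1}$$
Their iteration is
$$u_k=(I-\gamma G^*G)w_k,\qquad w_{k+1}=\alpha_ku_k+(1-\alpha_k)v_k,\qquad v_k\in Ru_k. \tag{1.2}$$
They also gave a cyclic version for the multiple-sets split equality problem (MSSEP).

The proof of [3, Lemma 2.2] bounds $\|v_k-p\|$ by $\tilde H(Ru_k,Rp)$ for a solution $p$. This is valid when $p$ is an endpoint, and some such hypothesis is necessary. For instance, take $H_i=\mathbb R$, $A=0$, $B=I$, $R_1\equiv[-1,1]$ and $R_2\equiv\{0\}$. Then (1.2) permits the divergent sequence $x_{k+1}=(x_k+(-1)^k)/2$.

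The difficulty is familiar for Mann-type schemes. It has been handled by selections that depend on the fixed point [4], by assuming endpoints [5], and by hypotheses on the nearest-point selection [6]. Luke, Thao and Tam [7] allow small violations of nonexpansiveness and obtain local convergence under metric subregularity.

For one multi-valued contraction, Nadler's iteration [8] needs no endpoint; the computational complexity of that problem is studied in [9]. For one single-valued nonexpansive mapping with a fixed point at distance at most $D$, the optimal deterministic cost of residual $\varepsilon$ is $2D/\varepsilon+O(1)$ evaluations [10, 11].

Our aim is to determine how much any method can achieve for (1.1) when the endpoint condition holds only approximately. Write $V=\ker G$, and let $P$ be the orthogonal projection onto $V$. After projecting the starting point onto $V$ and translating, we may assume that it is $0$.

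**Definition 1.2** Let $D,\varepsilon>0$ and $\delta\ge0$. We call (1.1) a *$(D,\delta)$-problem* if it has a solution $p$ with
$$\|p\|\le D,\qquad Rp\subseteq\mathbb B(p,\delta).$$
An *$\varepsilon$-solution* is a point $w\in V$ with $d(w,Rw)\le\varepsilon$.

A *method* knows $A,B,D,\delta,\varepsilon$. It chooses points $w\in H$ adaptively, possibly at random, receives the whole set $Rw$ for each, and finally outputs a point. Only these evaluations are counted.

Let $\mathcal N_{\rm q}$ be the least $n$ such that, for all spaces and all $A,B$, some method with at most $n$ evaluations outputs an $\varepsilon$-solution of each $(D,\delta)$-problem with probability at least $2/3$. Define $\mathcal N_{\rm ne}$ in the same way for nonexpansive $R_1,R_2$.

Put
$$m=\min\{2\delta D+\delta^2,\,2D^2\},\qquad \varepsilon_*=\sqrt{m-\frac{m^2}{4D^2}},$$
and, for $0\le\theta<1$,
$$\Phi(\theta)=\int_0^1\frac{8s\,ds}{(1-\theta s)^2},\qquad 
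\Psi(\theta)=\inf_{\substack{s>0\\ s+\theta^2/(4s)<1}}\frac1s\operatorname{artanh}\Big(s+\frac{\theta^2}{4s}\Big).$$
We prove the following results, which to our knowledge are new.

(a) For convex values, $\varepsilon_*$ is the exact threshold. The cost is bounded independently of the dimension if $\varepsilon>\varepsilon_*$, and is exponential in the dimension if $\varepsilon<\varepsilon_*$ (Theorems 2.7 and 3.1).

(b) If $\theta=2\delta D/\varepsilon^2\in[0,1)$ is fixed and $\varepsilon/D\to0$, then (Theorems 3.3 and 3.4)
$$\mathcal N_{\rm q}=\Phi(\theta)\frac{D^2}{\varepsilon^2}+O(1),\qquad \mathcal N_{\rm ne}=\big(\Psi(\theta)+o(1)\big)\frac{D^2}{\varepsilon^2}.$$
Here $\Phi(0)=4$ and $\Psi(0)=1$. As $\theta\to1$, $\Phi(\theta)\sim8/(1-\theta)$ and $\Psi(\theta)\sim\log\frac1{1-\theta}$.

(c) In the same regime, with $\theta>0$, the MSSEP with $N$ pairs of quasi-nonexpansive mappings costs asymptotically $N\mathcal N_{\rm q}$ for deterministic methods and $\frac{N+1}2\mathcal N_{\rm q}$ for randomized ones (Theorem 4.2).

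Implied constants may depend on $\theta$ and $N$. We do not settle the case $\varepsilon=\varepsilon_*$. For nonconvex values we locate the threshold only between $\varepsilon_*$ and $\sqrt{2\delta D+\delta^2}$; the ratio of these numbers is $1+O(\delta/D)$.

Two elementary lemmas will be used.

**Lemma 1.3** *In a $(D,\delta)$-problem, every $w\in H$ satisfies*
$$d(p,Rw)\le\|w-p\|,\qquad Rw\subseteq\mathbb B(p,\|w-p\|+\delta). \tag{1.3}$$
*If $R_1,R_2$ are nonexpansive, so is $R$.*

*Proof* Squared distances to a product add, so
$$\tilde H(C_1\times C_2,C_1'\times C_2')^2\le\tilde H(C_1,C_1')^2+\tilde H(C_2,C_2')^2.$$
This gives the last assertion, and also $\tilde H(Rw,Rp)\le\|w-p\|$. Now use $p\in Rp\subseteq\mathbb B(p,\delta)$. □

**Lemma 1.4** *Let $K$ be a convex polytope and $q$ a point. Suppose that $d(q,K)\le\rho$ and $K\subseteq\mathbb B(q,\rho+\beta)$, where $\rho>0$ and $\beta\ge0$. Then there are convex polytopes $K(s)$, $s\ge0$, such that*
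$$\tilde H(K(s),K(s'))\le|s-s'|,\qquad q\in K(0)\subseteq\mathbb B(q,\beta),\qquad K(s)=K\ \text{ for } s\ge\rho.$$

*Proof* Let $Q$ be the convex hull of $q$ and the homothetic copy $q+\frac{\beta}{\rho+\beta}(K-q)$. Then $Q\subseteq\mathbb B(q,\beta)$. The homothety moves each point of $K$ by at most $\rho$, and $d(\cdot,K)$ is convex. Hence $\tilde H(K,Q)\le\rho$.

For $s\le\rho$, put $K(s)=(1-s/\rho)Q+(s/\rho)K$. The Lipschitz bound follows because the Hausdorff distance of compact convex sets is the uniform distance of their support functions on the unit sphere. □

## 2 Iterative algorithms for SEP

This section gives three deterministic algorithms for a $(D,\delta)$-problem. The first is (1.2), written for the points $u_k$, with $P$ as its linear step.

**Algorithm 2.1** Suppose that $\varepsilon^2>2\delta D+\delta^2$, and let
$$g(r)=\frac{\varepsilon^2-\delta^2-2\delta r}{2\varepsilon}.$$
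Start from $u_0=0$ and $r_0=D$. Take any $v_k\in Ru_k$, and stop if $\|v_k-u_k\|\le\varepsilon$. Otherwise set
$$\alpha_k=1-\frac{g(r_k)}\varepsilon,\qquad u_{k+1}=P\big(\alpha_ku_k+(1-\alpha_k)v_k\big),\qquad r_{k+1}=\sqrt{r_k^2-g(r_k)^2}.$$

**Theorem 2.2** *Algorithm 2.1 is well defined and stops at an $\varepsilon$-solution after at most*
$$1+\int_0^D\frac{2r\,dr}{g(r)^2}+2\log\frac{g(0)}{g(D)}$$
*evaluations. For fixed $\theta=2\delta D/\varepsilon^2<1$ and $\varepsilon/D\to0$, this is $\Phi(\theta)D^2/\varepsilon^2+O(1)$.*

*Proof* Suppose that $\|u_k-p\|\le r_k\le D$ and that the algorithm does not stop at step $k$. Put $t=1-\alpha_k\in(0,\frac12]$. By (1.3),
$$\begin{aligned}\|u_{k+1}-p\|^2&\le(1-t)r_k^2+t(r_k+\delta)^2-t(1-t)\varepsilon^2\\&=r_k^2-2t\varepsilon g(r_k)+t^2\varepsilon^2=r_k^2-g(r_k)^2.\end{aligned}$$
Thus $r_{k+1}$ is defined and bounds $\|u_{k+1}-p\|$. Since $g$ is nonincreasing,
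$$\int_{r_{k+1}}^{r_k}\frac{2r\,dr}{g(r)^2}\ge\frac{g(r_k)^2}{g(r_{k+1})^2}\ge1-2\log\frac{g(r_{k+1})}{g(r_k)}.$$
Summing over the steps gives the bound. For the last assertion, use $g(Ds)=\frac\varepsilon2(1-\theta s-\delta^2/\varepsilon^2)$ and $\delta^2/\varepsilon^2=O(\varepsilon^2/D^2)$. □

If $\|Gu_k\|$ need only be small, $P$ may be replaced by sufficiently many applications of $I-\gamma G^*G$, where $0<\gamma\|G\|^2<2$. These do not increase the distance to $p$, so the number of evaluations obeys the same bound.

For nonexpansive mappings we combine Nadler's selection rule [8] with anchoring. The coefficients are those of Park and Ryu's method [11], formally applied to the contraction $e^{-\mu}PR$. Lemma 2.4 is a potential estimate of the kind used in [10, 11].

**Algorithm 2.3** Let $R_1,R_2$ be nonexpansive. Fix $n\ge2$ and $\mu,\eta>0$, and put $s_k=\sinh(k\mu)/\sinh\mu$. Start from $w_1=0$ and $v_1\in Rw_1$. For $1\le k<n$, set
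$$w_{k+1}=\frac{s_k}{s_{k+1}}Pv_k,$$
and choose $v_{k+1}\in Rw_{k+1}$ with
$$\|v_{k+1}-v_k\|^2\le\|w_{k+1}-w_k\|^2+\frac{\eta}{ns_ks_{k+1}}.$$

**Lemma 2.4** *Put $z_k=Pv_k$ and*
$$E_k=s_k\big(s_{k-1}\|z_k\|^2-2s_k\langle z_k,w_k\rangle+s_{k+1}\|w_k\|^2\big).$$
*Then $E_n\le\eta$.*

*Proof* Using $s_k^2-s_{k-1}s_{k+1}=1$ and the definition of $w_{k+1}$, we obtain
$$\begin{aligned}E_{k+1}&=s_ks_{k+1}\|z_{k+1}-z_k\|^2-\frac{s_k}{s_{k+1}}\|z_k\|^2,\\ E_k&=s_ks_{k+1}\|w_{k+1}-w_k\|^2-\frac{s_k}{s_{k+1}}\|z_k\|^2.\end{aligned}$$
Hence $E_{k+1}\le E_k+\eta/n$. Also $E_1=0$. □

**Theorem 2.5** *Let $\Delta=s_n-s_{n-1}$ and $\tau=(s_{n+1}-2s_n+s_{n-1})/\Delta$. For nonexpansive $R_1,R_2$, Algorithm 2.3 gives $w_n\in V$ with*
$$\|v_n-w_n\|^2\le\frac{\Delta}{s_{n-1}}D^2+\Big(1+\frac1\tau\Big)\delta^2+\eta. \tag{2.1}$$
*Consequently, for fixed $\theta=2\delta D/\varepsilon^2<1$ and $\varepsilon/D\to0$, we have $\mathcal N_{\rm ne}\le(\Psi(\theta)+o(1))D^2/\varepsilon^2$.*

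*Proof* Write $w=w_n$, $f=z_n-w_n$ and $\kappa=\Delta s_{n-1}$. The identity $s_n^2-s_{n-1}s_{n+1}=1$ says that $\Delta^2=1+\kappa\tau$. It follows that
$$\kappa\|f-\tau w\|^2+\tau\|w\|^2-2\langle f,w\rangle=\frac{\Delta}{s_n}E_n\le\eta.$$
Since $p-w\in V$, (1.3) and Young's inequality give
$$\begin{aligned}\|v_n-w\|^2&=\|v_n-p\|^2-\|w-p\|^2+2\langle f,p-w\rangle\\
&\le(1+1/\tau)\delta^2+\tau\|w-p\|^2+2\langle f,p-w\rangle\\
&\le(1+1/\tau)\delta^2+\tau\|p\|^2+2\langle f-\tau w,p\rangle-\kappa\|f-\tau w\|^2+\eta\\
&\le(1+1/\tau)\delta^2+(\tau+1/\kappa)D^2+\eta.\end{aligned}$$
As $\tau+1/\kappa=\Delta/s_{n-1}$, this is (2.1).

Now fix an $s$ admissible in the definition of $\Psi$, and fix $\xi>\operatorname{artanh}(s+\theta^2/(4s))$. Take $\mu=s\varepsilon^2/D^2$, $n=\lceil\xi/\mu\rceil$ and $\eta=o(\varepsilon^2)$. Then $\Delta/s_{n-1}\sim\mu\coth\xi$ and $\tau\sim\mu\tanh\xi$. The right side of (2.1), divided by $\varepsilon^2$, therefore tends to
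$$\Big(s+\frac{\theta^2}{4s}\Big)\coth\xi<1.$$
Since $n\sim(\xi/s)D^2/\varepsilon^2$, the assertion follows. □

The third algorithm uses the whole set $Rw_k$. It serves to locate the threshold, and no claim is made about its arithmetic cost.

**Algorithm 2.6** Start from $w_0=0$. Stop if $d(w_k,Rw_k)\le\varepsilon$. Otherwise let $\Omega_k$ be the set of $z\in V\cap\mathbb B(w_k,D)$ such that
$$d(z,Rw_k)\le\|w_k-z\|,\qquad Rw_k\subseteq\mathbb B(z,\|w_k-z\|+\delta).$$
Let $w_{k+1}$ be the projection of $w_k$ onto $\overline{\operatorname{conv}}\,\Omega_k$.

**Theorem 2.7** *If $R_1,R_2$ have convex values and $\varepsilon>\varepsilon_*$, then Algorithm 2.6 stops at an $\varepsilon$-solution after at most $1+4\varepsilon^2D^2/(\varepsilon^2-\varepsilon_*^2)^2$ evaluations.*

*Proof* Suppose that $\|w_k-p\|\le D$ and that the algorithm does not stop at step $k$. Then $p\in\Omega_k$ by (1.3). Translate $w_k$ to $0$. We bound $d(0,\operatorname{conv}\Omega_k)$ from below by a variance argument, as in the usual proof of Jung's theorem.

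Let $z$ be a random element of $\Omega_k$ with finitely many values, and let $v$ be the point of $Rw_k$ nearest to $z$. Put
$$c=\|\mathbb Ez\|,\qquad b=\|\mathbb Ev\|,\qquad a=\big(\mathbb E\|v-\mathbb Ev\|^2\big)^{1/2}.$$
By convexity $\mathbb Ev\in Rw_k$, so $b>\varepsilon$.

The first condition defining $\Omega_k$ gives $\|v\|^2\le2\langle v,z\rangle$. Hence $a^2+b^2\le2bc+2aD$.

For an independent copy $v'$ of $v$, the second condition gives $\|v'\|^2\le2\langle v',z\rangle+2\delta D+\delta^2$. Hence $a^2+b^2\le2bc+2\delta D+\delta^2$. Therefore
$$b^2-2bc\le\min\{2aD,\,2\delta D+\delta^2\}-a^2\le\varepsilon_*^2,$$
because the middle expression is largest at $a=m/(2D)$. Thus $c\ge c_0:=(\varepsilon^2-\varepsilon_*^2)/(2\varepsilon)$.

It follows that $\|w_{k+1}-w_k\|\ge c_0$. The projection inequality gives $\|w_{k+1}-p\|^2\le\|w_k-p\|^2-c_0^2$, which can happen at most $D^2/c_0^2$ times. □

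## 3 Lower bounds for SEP

We now show that the threshold of Theorem 2.7 and the asymptotic costs in Theorems 2.2 and 2.5 cannot be improved. All examples use
$$H_1=\mathbb R^L\times\mathbb R,\qquad H_2=H_3=\mathbb R,\qquad A(x',t)=t,\qquad B=0,\qquad R_2\equiv\{0\}. \tag{3.1}$$
Only $R_1$ is unknown, so we suppress the variable $y$. An $\varepsilon$-solution must have last coordinate $t=0$ and satisfy $d(x,R_1x)\le\varepsilon$. Here $P=I-G^*G$, so Algorithm 2.1 is literally (1.2) with $\gamma=1$.

**Theorem 3.1** *Let $0<\varepsilon<\varepsilon_*$. There is $c=c(D,\delta,\varepsilon)>0$ such that, for all large $L$, a method that succeeds with probability at least $2/3$ on every $(D,\delta)$-problem of the form (3.1) needs at least $e^{cL}$ evaluations. This holds even if $R_1$ is a strict contraction whose values are convex polytopes.*

*Proof* Put $a=m/(2D)$, so that $a^2+\varepsilon_*^2=2aD=m$. Fix $b\in(\varepsilon,\varepsilon_*)$. Then $(D-a)^2+b^2<D^2$ and $D^2+a^2+b^2<(D+\delta)^2$. We can therefore choose $0<\rho<\rho'<D$ and $\iota>0$ with
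$$(D-a)^2+b^2\le\rho^2,\qquad D^2+a^2+b^2+2aD\iota\le(\rho+\delta)^2,\qquad \rho'^2\le(1-2\iota)D^2.$$

There are $M=\lfloor e^{\iota^2L/4}\rfloor$ unit vectors $u_i\in\mathbb R^L$ with $|\langle u_i,u_j\rangle|\le\iota$ for $i\ne j$. Indeed, by Hoeffding's inequality, two independent normalized random sign vectors violate this with probability at most $2e^{-\iota^2L/2}$, and a union bound applies. Set
$$K=\operatorname{conv}\{(au_j,b):j\le M\},\qquad z_i=(Du_i,0).$$
Then $d(z_i,K)\le\rho$ and $K\subseteq\mathbb B(z_i,\rho+\delta)$. Let $K_i(\cdot)$ be given by Lemma 1.4 with $q=z_i$ and $\beta=\delta$. Define the $i$th problem by
$$R_1x=K_i\big(\rho\|x-z_i\|/\rho'\big).$$
This is a $(D,\delta)$-problem with solution $z_i$. The mapping is a strict contraction, and it equals $K$ outside $\mathbb B(z_i,\rho')$.

A ball of radius $\rho'$ contains at most $1/\iota$ of the points $z_i$. Indeed, if it contains $l$ of them, their mean squared distance from their centroid is at most $\rho'^2$ and at least $D^2(1-1/l-\iota)$.

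Fix the random choices of a method with $n$ evaluations, and answer $K$ every time. For all but $(n+1)/\iota$ indices $i$, neither the queries nor the output lie in $\mathbb B(z_i,\rho')$. For these indices the run is the true run on the $i$th problem. Its output fails, since $K\subseteq\{t=b\}$. For a uniformly random $i$, the success probability is thus at most $(n+1)/(\iota M)$. □

Exponentially many evaluations also suffice. By (1.3), $d(w,Rw)\le2\|w-p\|$, so it is enough to search an $\varepsilon/2$-net of $V\cap\mathbb B(0,D)$.

The next two examples reveal one direction of the solution per evaluation. This device goes back to [12]; see [13] for its use against randomized methods.

Let $H_1=(\mathbb R^M)^J\times\mathbb R$, with points $x=(x_1,\dots,x_J,t)$, and let $\Sigma=\operatorname{conv}\{e_1,\dots,e_M\}\subset\mathbb R^M$. Choose $i_1,\dots,i_J$ independently and uniformly from $\{1,\dots,M\}$. Let $f_j\in H_1$ equal $e_{i_j}$ in block $j$ and zero elsewhere.

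Given $\lambda\in(0,1)$, say that $x$ *hits* block $j$ if $\langle x,f_j\rangle>\sqrt{1-\lambda^2}\,\|x_j\|$. For a fixed $x$, this has probability at most $1/((1-\lambda^2)M)$. If $x$ does not hit block $j$, then
$$\|x_j-ce_{i_j}\|\ge\lambda c\qquad\text{for all }c\ge0. \tag{3.2}$$
The *level* $k(x)$ is the least $k\ge1$ such that $x$ hits no block $j\ge k$.

**Lemma 3.2** *Let $n\le J$. Suppose that, for each $k\le n$, there is a function $F_k$ with $R_1x=F_k(x,i_1,\dots,i_k)$ whenever $k(x)\le k$. Then the output of a method with fewer than $n$ evaluations has level at most $n$, except with probability at most $nJ/((1-\lambda^2)M)$.*

*Proof* Regard the output as a final query. Simulate the method by answering its $k$th query with $F_k$. The $k$th simulated query is independent of $i_k,\dots,i_J$. By a union bound, outside an event of the stated probability, the $k$th query has level at most $k$ for every $k$. In that case the simulation coincides with the true run, by induction. □

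**Theorem 3.3** *For fixed $\theta=2\delta D/\varepsilon^2\in[0,1)$ and $\varepsilon/D\to0$,*
$$\mathcal N_{\rm q}=\Phi(\theta)\frac{D^2}{\varepsilon^2}+O(1).$$
*The lower bound holds for finite-dimensional problems in which $R_1$ has convex polytopes as values, has a unique fixed point $p$, and satisfies $d(x,R_1x)\ge\min\{\varepsilon,\|x-p\|\}$.*

In particular, these examples satisfy the demi-closedness and semi-compactness hypotheses of [3].

*Proof* The upper bound is Theorem 2.2. For the lower bound, scale so that $D=1$ and $\delta=\theta\varepsilon^2/2$, and let $\varepsilon$ be small.

*Step 1: the radii.* Let $\tilde g(r)=\frac\varepsilon2(1+\varepsilon^2-\theta r)$. Start from $\varrho_0=2\varepsilon$ and iterate $\varrho_{l+1}=(\varrho_l^2+\tilde g(\varrho_l)^2)^{1/2}$ until $\varrho_n\le1<\varrho_{n+1}$. For $l<n$,
$$\int_{\varrho_l}^{\varrho_{l+1}}\frac{2r\,dr}{\tilde g(r)^2}\le\frac{\tilde g(\varrho_l)^2}{\tilde g(\varrho_{l+1})^2}\le1+O(\varrho_{l+1}-\varrho_l).$$
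The integrals over $[0,\varrho_0]$ and $[\varrho_n,1]$ are $O(1)$, since $r^2$ changes there by $O(\varepsilon^2)$. Hence
$$n\ge\int_0^1\frac{2r\,dr}{\tilde g(r)^2}-O(1)=\frac{\Phi(\theta)}{\varepsilon^2}-O(1). \tag{3.3}$$

Put $J=n+1$ and $r_k=\varrho_{n+1-k}$. Set $c_k=\tilde g(r_{k+1})$ for $k\le n$, and $c_{n+1}=2\varepsilon$. Then $r_k^2=\sum_{j\ge k}c_j^2$. Since $2\delta^2<\varepsilon^4$, we can choose $b\in(\varepsilon,2\varepsilon)$ so close to $\varepsilon$ that
$$2bc_k>b^2+2\delta^2-2\delta r_{k+1}\qquad(k\le n). \tag{3.4}$$

*Step 2: the values.* Let $p_k=\sum_{j\ge k}c_jf_j$ and $p=p_1$. Let $U_k$ consist of the vectors whose $j$th block lies in $c_j\Sigma$ for $j\ge k$ and whose other coordinates vanish. It contains $p_k$, and its elements have nonnegative coordinates and norm at most $r_k$. For $k\le n$, define
$$K_k=p-p_k+bf_k+\frac{\delta}{r_{k+1}}U_{k+1},\qquad q_k=p-\frac{\delta}{r_{k+1}}p_{k+1}.$$
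Put $Q=\operatorname{conv}\{p,q_1,\dots,q_n\}\subseteq\mathbb B(p,\delta)$. We claim that
$$\tilde H(K_k,Q)^2\le(b-c_k)^2+(r_{k+1}-\delta)^2+\delta^2<r_k^2. \tag{3.5}$$
The second inequality is (3.4). For the first, set
$$h_k=(c_k-b)f_k+(1-\delta/r_{k+1})p_{k+1}.$$
The middle term of (3.5) is $\|h_k\|^2+\delta^2$.

If $v\in K_k$ corresponds to $u\in U_{k+1}$, then $q_k-v=h_k-\delta u/r_{k+1}$ and $\langle h_k,u\rangle\ge0$. So $d(v,Q)^2\le\|h_k\|^2+\delta^2$.

Conversely, $p-h_k\in K_k$, and $q_l-(p-h_k)=h_k-\delta p_{l+1}/r_{l+1}$. The inner product $\langle h_k,p_{l+1}\rangle$ is nonnegative for $l\ge k$, since $\delta\le r_{k+1}$. For $l<k$ it equals
$$c_k(c_k-b)+r_{k+1}(r_{k+1}-\delta)\ge-b^2/4+3\varepsilon^2>0.$$
So $d(\cdot,K_k)^2\le\|h_k\|^2+\delta^2$ at $p,q_1,\dots,q_n$, and hence on $Q$. This proves (3.5).

*Step 3: the mapping.* By (3.5), we can choose $\lambda<1$, independently of $M$ and of the indices $i_j$, such that $\lambda b>\varepsilon$ and $\tilde H(K_k,Q)\le\lambda r_k$ for all $k\le n$. Let $\nu(x)=(0,\dots,0,-1)$ if $t\ge0$, and $\nu(x)=(0,\dots,0,1)$ otherwise. Define
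$$R_1x=\begin{cases}K_{k(x)},&k(x)\le n,\\ Q+\|x-p\|\,\nu(x),&k(x)>n.\end{cases}$$
Since $p$ hits every block, $R_1p=Q$.

If $k=k(x)\le n$, then (3.2) gives $\|x-p\|\ge\lambda r_k\ge\tilde H(R_1x,Q)$. It also gives $d(x,R_1x)\ge\lambda b>\varepsilon$, because every point of $K_k$ has $k$th block $be_{i_k}$.

If $k(x)>n$, then $\tilde H(R_1x,Q)=\|x-p\|$, and the last coordinate shows that $d(x,R_1x)\ge\|x-p\|$.

Thus $R_1$ is quasi-nonexpansive, defines a $(1,\delta)$-problem, and has the stated properties. As $K_k$ depends only on $i_1,\dots,i_k$, Lemma 3.2 applies. Taking $M$ large gives $\mathcal N_{\rm q}\ge n$, and (3.3) completes the proof. □

**Theorem 3.4** *For fixed $\theta=2\delta D/\varepsilon^2\in[0,1)$ and $\varepsilon/D\to0$,*
$$\mathcal N_{\rm ne}=\big(\Psi(\theta)+o(1)\big)\frac{D^2}{\varepsilon^2}.$$
*The lower bound holds for finite-dimensional problems whose values are convex polytopes. Moreover, $\Psi(\theta)\sim\log\frac1{1-\theta}$ as $\theta\to1$.*

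*Proof* The upper bound is Theorem 2.5.

*Step 1: the mapping.* Suppose that $c_1,\dots,c_n>0$ and $\lambda\in(0,1)$ satisfy $a_j:=c_j-\lambda c_{j-1}\ge0$ for $j\ge2$, and
$$\lambda c_n>\varepsilon,\qquad \sum_{j=1}^nc_j^2\le D^2,\qquad \sum_{j=2}^n\Big(a_j+\frac{a_j^2}{2c_j}\Big)^2\le\delta^2. \tag{3.6}$$
We show that $\mathcal N_{\rm ne}\ge n$.

For $j\ge2$, apply Lemma 1.4 with
$$K=a_j\Sigma,\qquad q=c_je_{i_j},\qquad \rho=\lambda c_{j-1},\qquad \beta=a_j+\frac{a_j^2}{2c_j}.$$
Its hypotheses hold because $c_j-a_j=\rho$ and $(c_j^2+a_j^2)^{1/2}\le\rho+\beta$. Call the resulting polytopes $K_j(s)$. With $J=n$ and $\sigma_j=\|x_j-c_je_{i_j}\|$, define
$$R_1x=\{c_1e_{i_1}\}\times K_2(\sigma_1)\times\dots\times K_n(\sigma_{n-1})\times\{\min(\sigma_n,\lambda c_n)\}.$$
Each nonconstant factor is a nonexpansive function of a different block of $x$, so $R_1$ is nonexpansive. By (3.6), it defines a $(D,\delta)$-problem with solution $p=\sum_jc_jf_j$.

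If $k(x)\le k\le n$, then $\sigma_j\ge\lambda c_j$ for all $j\ge k$, by (3.2). Hence $R_1x$ depends only on $x,i_1,\dots,i_k$, and lies in the hyperplane $t=\lambda c_n>\varepsilon$. Lemma 3.2 with $M$ large gives $\mathcal N_{\rm ne}\ge n$.

*Step 2: the choice of $c_j$.* If $\theta=0$, take any $n<D^2/\varepsilon^2$ and $c_j=\lambda^{j-1}D/\sqrt n$, with $\lambda$ close to $1$. Then (3.6) holds, which matches $\Psi(0)=1$.

Let $\theta>0$. For $\xi>0$, put $\phi(s)=\cosh(\xi s)/\cosh\xi$ and
$$I_0=\int_0^1\phi^2=\frac{\sinh2\xi+2\xi}{4\xi\cosh^2\xi},\qquad I_1=\int_0^1\phi'^2=\frac{\xi(\sinh2\xi-2\xi)}{4\cosh^2\xi}.$$
Then
$$\xi I_0+\frac{I_1}\xi=\tanh\xi,\qquad 4I_0I_1=\tanh^2\xi-\frac{\xi^2}{\cosh^4\xi}. \tag{3.7}$$
The product $4I_0I_1$ tends to $0$ as $\xi\to0$ and to $1$ as $\xi\to\infty$. Let $\xi_\theta$ be the least $\xi$ at which it equals $\theta^2$.

Fix $\xi<\xi_\theta$ and a number $\omega$ with $4I_1/\theta^2<\omega<1/I_0$. Take $n=\lfloor\omega D^2/\varepsilon^2\rfloor$ and $c_j=\varepsilon\phi(j/n)$, and for the moment put $\lambda=1$. Then $0\le a_j/c_j=O(1/n)$, so
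$$\frac1{D^2}\sum_jc_j^2\to\omega I_0<1,\qquad \frac1{\delta^2}\sum_j\Big(a_j+\frac{a_j^2}{2c_j}\Big)^2\to\frac{4I_1}{\omega\theta^2}<1.$$
For each sufficiently small $\varepsilon/D$, multiply the $c_j$ by a factor slightly above $1$, and then take $\lambda<1$ close to $1$. This gives (3.6). Letting $\omega\uparrow1/I_0$ and then $\xi\uparrow\xi_\theta$, we obtain
$$\liminf\frac{\varepsilon^2}{D^2}\mathcal N_{\rm ne}\ge\frac1{I_0(\xi_\theta)}.$$
For $s=\xi_\theta I_0(\xi_\theta)$, (3.7) gives $s+\theta^2/(4s)=\tanh\xi_\theta$. Hence $\Psi(\theta)\le1/I_0(\xi_\theta)$. The upper and lower bounds therefore agree, and $\Psi(\theta)=1/I_0(\xi_\theta)$.

Finally, as $\theta\to1$, (3.7) gives $\xi_\theta\to\infty$ and $1-\theta^2\sim4e^{-2\xi_\theta}$. Thus $\Psi(\theta)\sim2\xi_\theta\sim\log\frac1{1-\theta}$. □

## 4 Iterative algorithm and lower bound for MSSEP

We now consider $N$ products $R^j=R^j_1\times R^j_2$ of quasi-nonexpansive mappings. A $(D,\delta)$-problem has a point $p\in V$ with $\|p\|\le D$ and $p\in R^jp\subseteq\mathbb B(p,\delta)$ for every $j$. An $\varepsilon$-solution is a point $w\in V$ with $d(w,R^jw)\le\varepsilon$ for every $j$. One evaluation returns one set $R^jw$.

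**Algorithm 4.1** At each step of Algorithm 2.1, evaluate the mappings at $u_k$ one after another until $d(u_k,R^ju_k)>\varepsilon$ for some $j$. Make the step with any $v_k\in R^ju_k$. Stop if there is no such $j$. The deterministic version uses a fixed order. The randomized version draws a new uniformly random order at each step.

The same modification applies to Algorithm 2.6, and Theorem 3.1 applies with all $R^j$ equal. So the threshold for convex values is again $\varepsilon_*$. Above the threshold, randomization now changes the leading constant.

**Theorem 4.2** *Fix $N$ and $\theta=2\delta D/\varepsilon^2\in(0,1)$, and let $\varepsilon/D\to0$. For deterministic methods, the least dimension-free number of evaluations needed to find an $\varepsilon$-solution of every $(D,\delta)$-problem is*
$$N\Phi(\theta)\frac{D^2}{\varepsilon^2}+O(1).$$
*For randomized methods with success probability at least $2/3$, it is*
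$$\frac{N+1}2\,\Phi(\theta)\frac{D^2}{\varepsilon^2}+O\Big(\frac D\varepsilon\Big).$$
*Algorithm 4.1 attains both bounds.*

*Proof* Let $S_n$ be a sum of $n$ independent uniform variables on $\{1,\dots,N\}$. By Chebyshev's inequality,
$$\mathbb P\Big(\Big|S_n-\frac{N+1}2n\Big|\ge N\sqrt n\Big)\le\frac1{12}. \tag{4.1}$$

By the proof of Theorem 2.2, Algorithm 4.1 makes at most $\Phi(\theta)D^2/\varepsilon^2+O(1)$ steps, each costing at most $N$. In the randomized version, a step other than the last costs at most the position of the least violated index in the random order. Given the past, this position is uniform. With (4.1), this proves both upper bounds.

For the lower bounds, use the construction of Theorem 3.3, together with independent uniform labels $\ell_1,\dots,\ell_n\in\{1,\dots,N\}$. Put $R^j_2\equiv\{0\}$. If $k=k(x)\le n$ and $j\ne\ell_k$, set
$$R_1^jx=p-p_k+\frac\delta{r_{k+1}}U_{k+1}+\delta\nu(x). \tag{4.2}$$
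In all other cases set $R_1^jx=R_1x$.

The set (4.2) has distance at least $\delta>0$ from $x$, and its formula does not involve $i_k,\dots,i_J$. The proof of the first inequality in (3.5), with $b=0$, bounds its squared Hausdorff distance from $Q$ by
$$r_k^2-2\delta r_{k+1}+3\delta^2<r_k^2.$$
After increasing $\lambda<1$ if necessary, each $R_1^j$ is therefore quasi-nonexpansive with unique fixed point $p$, and $R_1^jp=Q$. A point of level $k\le n$ is not an $\varepsilon$-solution, since its residual for the mapping $\ell_k$ exceeds $\varepsilon$.

Simulate a method with at most $Nn$ evaluations, using a counter $\kappa$ that starts at $1$. Answer a query $(j,x)$ as though $x$ hit none of the blocks $\kappa,\dots,J$. If the level so computed is $\kappa$ and $j=\ell_\kappa$, increase the counter by one. End the simulation when the counter reaches $n+1$.

Until the counter passes $\kappa$, the queries depend only on the method's random choices, the labels, and $i_1,\dots,i_{\kappa-1}$. Consider the event that a query or the output hits a block whose index is at least the current counter. By a union bound, its probability tends to zero as $M\to\infty$, uniformly over methods. Choose $M$ so that this probability is less than $\min\{N^{-n},1/12\}$. Outside this event the simulation is the true run, and any output made before the counter reaches $n+1$ fails.

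While the counter equals $\kappa$, the answers reveal about $\ell_\kappa$ only whether it has been tried at level $\kappa$. So, conditionally on the past, the counter advances within $l$ evaluations with probability at most $l/N$. The number of evaluations needed to reach $n+1$ therefore stochastically dominates $S_n$.

By (4.1), a randomized method with at most $\frac{N+1}2n-N\sqrt n$ evaluations succeeds with probability at most $1/6$ on this random problem. Also, $S_n=Nn$ with probability $N^{-n}$, so a deterministic method with fewer than $Nn$ evaluations fails on some problem. The bound (3.3) for $n$ completes the proof. □
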